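\documentclass[a4paper,12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\ta}{\mathcal{T}_a}
\newcommand{\xg}{\mathcal{X}_g}
\newcommand{\1}{\mathbf{1}}

\title{Large Sample Inference with Heterogeneous Treatments:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Group differences in treatment effects are hard to interpret when a treatment has many versions. Heiler and Knaus (2025) decompose such differences and state that debiased machine learning estimators of eight underlying components are jointly asymptotically normal while the number $J$ of versions grows. This paper gives a short, elementary proof. The influence functions have an envelope that does not depend on $J$, and one empirical norm controls the estimator and its variance estimator together. The feasible statistic is valid for $J=o(n^{1/2})$, where the original condition requires at least $J=o(n^{1/3})$. The printed statement needs a correction: the regime $J=o(n^{1/2})$ must be imposed, and two of the eight components need two further conditions on the propensities. Counterexamples show that the conclusion can fail if any one of these three conditions is omitted.
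\end{abstract}

\section{Introduction}

Many treatments in applied work are bundles. A training program, for instance, consists of several tracks. Two groups can then gain different amounts because they respond differently or because they are sent to different tracks. Heiler and Knaus (2025), henceforth HK, separate these channels. Their decomposition is built from eight components, each of which is a sum over the $J$ versions of the treatment.

The main theorem of HK, their Theorem 7.1, asserts that cross-fitted estimators of these components are jointly asymptotically normal and that the covariance matrix can be estimated. The difficulty is that $J$ may diverge. Propensities then vanish and the number of nuisance functions grows. HK expand the scores along a path of nuisances, bound cross moments over pairs of treatments, and verify a Lindeberg condition by conditional truncation. For the variance they adapt a separate proof from Chernozhukov et al.\ (2018). They work out one component and treat the others by analogy.

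This paper gives a shorter argument that covers every component. It rests on two observations. First, each unit receives only one version, so every influence function is bounded pointwise by a constant multiple of $1+|Y|$. Lyapunov's theorem then applies directly. Second, the estimator needs errors with small sample means, and the variance estimator needs errors with small sample second moments. The norm
\[
N(f)=\sqrt n\,|E_n[f]|+E_n[f^2]^{1/2},
\]
where $E_n$ is the sample average, measures both. One bound in this norm disposes of all product terms, and no separate analysis of the variance estimator is needed. The only limit theorems used are Lyapunov's theorem and the weak law of large numbers.

The theorem as printed in HK is false without qualification, so we say exactly what is proved. We use their estimators and their Assumptions A.1--A.6, in the regime $J=o(\sqrt n)$ to which their concluding section restricts the method. For the six components behind the difference-in-means decomposition, nothing else is assumed. For the two covariate-adjusted components we add an upper overlap bound and a rate condition on the propensities. None of the three conditions can be deleted (Proposition \ref{prop}). In the other direction, we remove HK's extra growth condition for variance estimation.

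Section \ref{sec:lit} reviews related work and Section \ref{sec:ex} shows the mechanism in a small example. Section \ref{sec:est} states the estimators, assumptions and results. Section \ref{sec:end} concludes. The complete proof is Appendix \ref{app:proof}. The counterexamples, on which the proof does not depend, are in Appendix \ref{app:ex}.

\section{Literature}\label{sec:lit}

The closest work is HK, whose Appendix B is the only earlier proof of the theorem known to us. The estimands, the estimators and the split into two linear terms and a product remainder are theirs. So is the use of a bounded ratio of marginal to conditional propensities, which is the stabilized weight of Robins, Hern\'an and Brumback (2000). Heiler and Knaus (2021) study a coarser decomposition with many treatments and already use the aggregate score $\xi$ below. What we add is the organization of the proof around the envelope and the norm $N$, the wider range for feasible inference, and the counterexamples.

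The tools come from the semiparametric literature. The scores are those of Robins, Rotnitzky and Zhao (1994), and the product form of their bias is classical. Lemma \ref{lem} restates the usual sample splitting argument in terms of $N$; see Chernozhukov et al.\ (2018) and Kennedy, Balakrishnan and G'Sell (2020). Squared propensity errors are known to appear when the estimand itself depends on the propensity score, as in Kennedy (2019). This is what happens for the two adjusted components.

Errors of order ``number of categories over sample size'' are familiar from other high-dimensional discrete problems. Zeng, Balakrishnan, Han and Kennedy (2024) find a bias of this order with many covariate cells. Kramer, Kennedy and Opper (2026) obtain this order for the mean squared error in estimating all mean potential outcomes of a treatment with many levels. We do not use their results.

\section{Motivating Example}\label{sec:ex}

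Suppose there are no covariates, $T$ is uniform on $\{1,\dots,J\}$, and $Y$ is standard normal and independent of $T$. Let $D_t=\1(T=t)$. The analyst knows the propensities and uses a constant $h$ as outcome regression. The debiased estimate of the $t$-th mean is
\[
\hat v_t=h+J\,E_n[D_t(Y-h)].
\]
Its standard deviation is of order $\sqrt{J/n}$. Weighting by the true shares removes the dependence on $J$, since $\sum_t\hat v_t/J=E_n[Y]$. This is the idea behind the envelope.

The estimated shares $\hat w_t=E_n[D_t]$ have errors of order $1/\sqrt{nJ}$. Each product of a share error and a mean error is therefore of order $1/n$, and there are $J$ of them. This crude count is the bound we use for the remainder. It loses little, because a direct calculation gives $E[\sum_t\hat w_t\hat v_t]=-h(J-1)/n$. If $h$ may vanish arbitrarily slowly, $J$ cannot grow faster than $\sqrt n$.

\section{Estimation and Inference}\label{sec:est}

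\subsection{Components and Estimators}

We observe $n$ independent copies of $W=(Y,T,X)$, whose law may depend on $n$. The outcome is $Y=Y(T)$, and $Y(t)$ is independent of $T$ given $X$. Fix a set $\ta$ of $J=J_n$ treatments, each of positive probability, and a covariate group $\xg$. All sums and maxima over $t$ run over $\ta$. Write
\[
D_t=\1(T=t),\qquad A=\textstyle\sum_tD_t,\qquad G=\1(X\in\xg),\qquad p_t=E[D_t].
\]
The following are functions of $X$, with the argument suppressed:
\[
e_t=E[D_t|X],\quad \mu_t=E[Y(t)|X],\quad \pi=\textstyle\sum_te_t,\quad s_t=e_t/\pi,\quad \nu=\sum_ts_t\mu_t .
\]
The three orthogonal scores are
\begin{equation}\label{scores}
\psi_t=\mu_t+\frac{D_t(Y-\mu_t)}{e_t},\qquad
\chi_t=s_t+\frac{A(D_t-s_t)}{\pi},\qquad
\xi=\nu+\frac{A(Y-\nu)}{\pi}.
\end{equation}
The sample is split into a fixed number $K$ of folds, independently of the data. On each fold, $\hat\mu_t$ and $\hat e_t\ge0$ are fitted on the other folds. Substituting them defines $\hat\pi,\hat s_t,\hat\nu,\hat\psi_t,\hat\chi_t,\hat\xi$. For $B\in\{1,A,G,AG\}$ put $\bar B=B/E[B]$ and $\hat B=B/E_n[B]$, with $0/0=0$.

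Six of the eight components are sums of shares times means:
\begin{equation}\label{product}
\begin{aligned}
\theta_j&=\textstyle\sum_tw_tv_t, & w_t&=E[\bar BU_t], & v_t&=E[\bar H\psi_t],\\
\hat\theta_j&=\textstyle\sum_t\hat w_t\hat v_t, & \hat w_t&=E_n[\hat B\hat U_t], & \hat v_t&=E_n[\hat H\hat\psi_t].
\end{aligned}
\end{equation}
Table \ref{tab} lists $U_t$, $B$ and $H$, and $\hat U_t$ is $D_t$ or $\hat\chi_t$ accordingly. The influence function is $\phi_j=\phi_j^{(1)}+\phi_j^{(2)}$, where
\begin{equation}\label{if}
\phi_j^{(1)}=\bar B\Big(\sum_tv_tU_t-\theta_j\Big),\qquad
\phi_j^{(2)}=\bar H\Big(\sum_tw_t\psi_t-\theta_j\Big).
\end{equation}

\begin{table}[ht]
\centering
\caption{The Six Product Components}\label{tab}
\begin{tabular}{cllccc}
\toprule
$j$ & $w_t$ & $v_t$ & $U_t$ & $B$ & $H$\\
\midrule
1 & $P(T=t|AG=1)$ & $E[Y(t)|G=1]$ & $D_t$ & $AG$ & $G$\\
2 & $E[s_t|G=1]$ & $E[Y(t)|G=1]$ & $\chi_t$ & $G$ & $G$\\
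4 & $P(T=t|A=1)$ & $E[Y(t)|G=1]$ & $D_t$ & $A$ & $G$\\
5 & $P(T=t|AG=1)$ & $E[Y(t)]$ & $D_t$ & $AG$ & $1$\\
6 & $P(T=t|G=1)$ & $E[Y(t)|G=1]$ & $D_t$ & $G$ & $G$\\
8 & $P(T=t|A=1)$ & $E[Y(t)]$ & $D_t$ & $A$ & $1$\\
\bottomrule
\end{tabular}
\end{table}

The other two components are single averages:
\begin{equation}\label{single}
\begin{aligned}
\theta_3&=E[\bar G\xi], & \hat\theta_3&=E_n[\hat G\hat\xi], & \phi_3&=\bar G(\xi-\theta_3),\\
\theta_7&=E[\bar GAY], & \hat\theta_7&=E_n[\hat GAY], & \phi_7&=\bar G(AY-\theta_7).
\end{aligned}
\end{equation}
Let $\hat\phi$ be the vector $\phi$ with every unknown replaced by its estimate, and set $\Sigma=E[\phi\phi']$ and $\hat\Sigma=E_n[\hat\phi\hat\phi']$.

These are HK's objects in different notation. Row $j$ of their Table 2, summed over $t$, equals $\phi_j$, and $\hat\theta_j$ solves their estimating equation $E_n[\hat\phi_j]=0$. For $j=3$ this uses $s_t/e_t=1/\pi$, which also holds with hats. The components $\theta_2$ and $\theta_3$ enter only the covariate-adjusted decomposition, so we call them the \emph{adjusted components}.

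\subsection{Large Sample Properties}

We write $\lesssim$ for an inequality up to a constant that is independent of $n$, $t$ and the observation, and $\|\cdot\|$ for the $L_2$ norm under the law of $W$. With probability $1-o(1)$, the fitted functions of all folds lie in a deterministic realization set. Let $r_\mu$ and $r_e$ be the suprema of $\|\hat\mu_t-\mu_t\|$ and $\|\hat e_t-e_t\|$ over this set and over $t$. HK's assumptions are the following, with $\underline c>0$ fixed.

\medskip\noindent\textbf{Assumption A (Conditions of HK)}
\begin{enumerate}[label=A.\arabic*),itemsep=0pt,leftmargin=3em]
\item (Moments) $E[|Y(t)|^{2+m}|X]\lesssim1$ for some $m>0$.
\item (Eigenvalue) $\lambda_{\min}(\Sigma)\gtrsim1$.
\item (Aggregate overlap) $E[G]$, $E[A]$ and $E[A|G=1]$ exceed $\underline c$.
\item (Treatment overlap) For each $t$, $Jp_t\lesssim1$ or $p_t>\underline c$. Moreover, $p_t\lesssim e_t$.
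\item (Learning rates) $r_\mu+Jr_e\to0$ and $\sqrt nJr_\mu r_e\to0$.
\item (Relative error) $e_t\lesssim\hat e_t$ on the realization set.
\end{enumerate}
The adjusted components also use
\begin{enumerate}[label=A.\arabic*),start=7,leftmargin=3em]
\item (Adjusted components) (a) $e_t\lesssim p_t$, and (b) $\sqrt n(Jr_e)^2\to0$.
\end{enumerate}

The additions are close to what HK describe. Their parametric benchmark has $r_\mu\asymp\sqrt{J/n}$ and $r_e\asymp1/\sqrt{nJ}$. Whenever the rates are no faster than this, A.5 already implies $J=o(\sqrt n)$. Condition A.7(a) is the second half of their informal reading of A.4, under which conditional and marginal propensities are of the same order. Condition A.7(b) follows from A.5 if $Jr_e\lesssim r_\mu$, as in the benchmark.

\begin{thm}[Large Sample Inference]\label{thm}
Assume A.1--A.6 and $J=o(\sqrt n)$. Let $\theta$ be the vector of all eight components if A.7 holds, and of the six components $j\notin\{2,3\}$ otherwise, with $\phi$, $\Sigma$ and $\hat\Sigma$ chosen to match. Then, for every deterministic sequence $c_n\ne0$,
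\begin{equation}\label{clt}
\frac{\sqrt n\,c_n'(\hat\theta-\theta)}{(c_n'\Sigma c_n)^{1/2}}\overset{d}{\to}\mathcal N(0,1).
\end{equation}
Moreover, $\hat\Sigma-\Sigma=o_p(1)$, and \eqref{clt} holds with $\hat\Sigma$ in place of $\Sigma$.
\end{thm}

The factor $\sqrt n$ is missing from the display in HK's theorem but is present in their proof. For the statement with $\hat\Sigma$, HK require $J(J/n)^{\gamma}\to0$ with $\gamma=\frac12\wedge\frac m{2+m}$. This means $J=o(n^{\gamma/(1+\gamma)})$, where the exponent is at most $1/3$ and tends to zero with $m$. Theorem \ref{thm} allows $J=o(\sqrt n)$ for every $m>0$. The proof never uses the first sentence of A.4, so the shares $p_t$ may be arbitrarily unequal.

\subsection{The Role of the Additional Conditions}

\begin{prop}[Counterexamples]\label{prop}
In each of the following cases there are distributions and learners that satisfy A.1--A.6 but violate \eqref{clt} for one of the eight components.
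\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item A.7 holds, and $J$ is any given sequence of multiples of three with $J\gtrsim\sqrt n$. If $J/\sqrt n\to\infty$, one can also require $p_t\asymp1/J$.
\item A.7(a) holds and $J=3$.
\item A.7(b) holds and $J=o(\sqrt n)$.
\end{enumerate}
\end{prop}

Two steps of the original argument account for the discrepancy. Appendix B.6 of HK treats the centered, root-$n$ scaled average of a single $\hat\psi_t$ as bounded in probability, although its variance is typically of order $1/p_t$. Appendix B.7 passes from $\theta_8$ to the other components by analogy, although the weights in $\theta_2$ and $\theta_3$ involve the learned function $\hat s_t$.

\section{Concluding Remarks}\label{sec:end}

Inference for the decomposition of HK follows from a pointwise envelope and a few moment bounds in one norm. For practice, their standard errors for the unadjusted components are valid throughout the regime $J=o(\sqrt n)$. For the adjusted components, an accurate outcome regression cannot make up for a slowly converging propensity learner. Larger $J$ requires stronger assumptions or a different estimator.

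\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., \& Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{The Econometrics Journal}, 21, C1--C68.
\item Heiler, P., \& Knaus, M. C. (2021). Effect or treatment heterogeneity? Policy evaluation with aggregated and disaggregated treatments. arXiv:2110.01427.
\item Heiler, P., \& Knaus, M. C. (2025). Heterogeneity analysis with heterogeneous treatments. arXiv:2507.01517.
\item Kennedy, E. H. (2019). Nonparametric causal effects based on incremental propensity score interventions. \emph{Journal of the American Statistical Association}, 114, 645--656.
\item Kennedy, E. H., Balakrishnan, S., \& G'Sell, M. (2020). Sharp instruments for classifying compliers and generalizing causal effects. \emph{The Annals of Statistics}, 48, 2008--2030.
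\item Kramer, P., Kennedy, E. H., \& Opper, I. M. (2026). Causal inference with high-dimensional treatments. arXiv:2602.21423.
\item Robins, J. M., Hern\'an, M. A., \& Brumback, B. (2000). Marginal structural models and causal inference in epidemiology. \emph{Epidemiology}, 11, 550--560.
\item Robins, J. M., Rotnitzky, A., \& Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{Journal of the American Statistical Association}, 89, 846--866.
\item Zeng, Z., Balakrishnan, S., Han, Y., \& Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
\end{list}}

\newpage
\appendix
\renewcommand{\thesection}{\Roman{section}}
\noindent{\LARGE\bfseries Appendix}

\section{Proof of Theorem \ref{thm}}\label{app:proof}

\subsection{Preliminaries}

If the fit for a fold lies outside the realization set, replace it by the truth. This preserves cross-fitting and changes the estimators with probability $o(1)$. We may thus assume that the error bounds $r_\mu,r_e$ and A.6 always hold. The symbols $E_W$ and $\|\cdot\|$ integrate over a new observation with the fitted functions held fixed. Put $\delta_t=\hat\mu_t-\mu_t$ and $\Delta_t=\hat e_t-e_t$. Assumptions A.1, A.3, A.4 and A.6 give
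\begin{equation}\label{basic}
p_t\lesssim e_t\lesssim\hat e_t,\qquad 1\lesssim\pi\lesssim\hat\pi,\qquad 0\le w_t\lesssim p_t,\qquad |\mu_t|,|\nu|,|v_t|,|\theta_j|\lesssim1 .
\end{equation}
The second chain is the sum of the first over $t$.

Each score in \eqref{scores} has the form $S=\mu+D(R-\mu)/e$ with $E[D|X]=e$ and $E[D(R-\mu)|X]=0$. Hence
\begin{equation}\label{aipw}
\begin{aligned}
\hat S-S&=(1-D/\hat e)(\hat\mu-\mu)+D(R-\mu)(1/\hat e-1/e),\\
E_W[\hat S-S|X]&=(1-e/\hat e)(\hat\mu-\mu).
\end{aligned}
\end{equation}

On vectors of $n$ sample values, define the norm
\begin{equation}\label{norm}
N(f)=\sqrt n\,|E_n[f]|+E_n[f^2]^{1/2}\ \le\ 2\sqrt n\,E_n[|f|].
\end{equation}
Write $f\approx g$ if $N(f-g)=o_p(1)$.

\begin{lem}\label{lem}
On each fold, let $f$ be a function of $W$ that is determined by the other folds. Suppose $|E_W[f]|\le b$ and $\|f\|\le\sigma$ with $b,\sigma$ deterministic. Then $N(f)\le\sqrt n\,b+\sigma Z$ for some $Z\ge0$ with $E[Z^2]\le(K+1)^2$.
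\end{lem}

\begin{proof}
Given the other folds, the terms $f(W_i)-E_W[f]$ in one fold are independent and centered. Their sum divided by $\sqrt n$ therefore has second moment at most $\sigma^2$. So does $E_n[f^2]^{1/2}$. Take $\sigma Z$ to be the sum of the absolute values of these $K+1$ variables.
\end{proof}

\subsection{Leading Term}

At most one $D_t$ is nonzero and $w_t\lesssim e_t$, so
\[
\Big|\sum_tw_t\psi_t\Big|\le\sum_tw_t|\mu_t|+\sum_tD_t\frac{w_t}{e_t}|Y-\mu_t|\lesssim1+A|Y|.
\]
Also $\sum_t|U_t|\lesssim1$ and $|\xi|\lesssim1+A|Y|$. Every function $\phi_j$, $\phi_j^{(1)}$, $\phi_j^{(2)}$ is thus bounded by a multiple of $1+A|Y|$. Each has mean zero and, by A.1, a bounded absolute moment of order $2+m$.

By A.2, the same moment of $c_n'\phi/(c_n'\Sigma c_n)^{1/2}$ is bounded. Lyapunov's theorem gives $\sqrt n\,c_n'E_n[\phi]/(c_n'\Sigma c_n)^{1/2}\overset{d}{\to}\mathcal N(0,1)$. The entries of $\phi\phi'$ have bounded absolute moments of order $1+m/2$, so $E_n[\phi\phi']-\Sigma=o_p(1)$ by the weak law for triangular arrays. By Cauchy--Schwarz, A.2 and Slutsky's lemma, the whole theorem now follows once we show, for each $j$,
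\begin{equation}\label{goal}
\hat\theta_j-\theta_j=E_n[\phi_j]+o_p(n^{-1/2}),\qquad E_n[(\hat\phi_j-\phi_j)^2]=o_p(1).
\end{equation}

\subsection{Expansion}\label{sub:exp}

Fix a product component and set $u_t=B(\hat U_t-w_t)$ and $y_t=H(\hat\psi_t-v_t)$. We claim that \eqref{goal} follows from
\begin{gather}
\sum_tv_tu_t\approx E[B]\,\phi_j^{(1)},\qquad \sum_tw_ty_t\approx E[H]\,\phi_j^{(2)},\label{lin}\\
R_n:=n^{-1/2}\sum_tN(u_t)N(y_t)=o_p(1).\label{rem}
\end{gather}
Let $\alpha_t=\hat w_t-w_t=E_n[u_t]/E_n[B]$ and $\beta_t=\hat v_t-v_t=E_n[y_t]/E_n[H]$. By A.3, the ratios $E[B]/E_n[B]$ and $E[H]/E_n[H]$ tend to one in probability, and we ignore the event that a denominator vanishes. The triangle inequality gives
\[
N\Big(\sum_t\beta_tu_t\Big)+N\Big(\sum_t\alpha_ty_t\Big)+\sqrt n\,\Big|\sum_t\alpha_t\beta_t\Big|=O_p(1)\,R_n .
\]
Since $N(\phi_j^{(1)})$ and $N(\phi_j^{(2)})$ are $O_p(1)$ by Lemma \ref{lem}, \eqref{lin} and \eqref{rem} imply
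\[
F_1:=\sum_t\hat v_tu_t/E_n[B]\approx\phi_j^{(1)},\qquad
F_2:=\sum_t\hat w_ty_t/E_n[H]\approx\phi_j^{(2)} .
\]
In particular $E_n[F_1]$ and $E_n[F_2]$ are $o_p(1)$. Both parts of \eqref{goal} now follow from the identities
\[
\hat\theta_j-\theta_j=E_n[F_1+F_2]-\sum_t\alpha_t\beta_t,\qquad
\hat\phi_j=F_1+F_2-\hat BE_n[F_1]-\hat HE_n[F_2].
\]

For $j=7$ and $j=3$ take $F=\hat G(AY-\theta_7)$ and $F=\hat G(\hat\xi-\theta_3)$. Then $\hat\theta_j-\theta_j=E_n[F]$ and $\hat\phi_j=F-\hat GE_n[F]$, so $F\approx\phi_j$ suffices. This settles $j=7$ and reduces $j=3$ to $G(\hat\xi-\xi)\approx0$.

\subsection{Bounding the Nuisance Error}\label{sub:lin}

The first relation in \eqref{lin} is an equality when $U_t=D_t$. We prove the second for all six product components. The relative error $\omega_t=e_t/\hat e_t-1$ is bounded, so
\begin{equation}\label{rel}
E_W[e_t\omega_t^2]\lesssim E_W[e_t|\omega_t|]=E_W[(e_t/\hat e_t)|\Delta_t|]\lesssim r_e .
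\end{equation}
By \eqref{aipw}, the difference $f=\sum_tw_ty_t-E[H]\phi_j^{(2)}$ equals
\[
H\Big(\sum_tw_t\delta_t-\sum_tD_t\frac{w_t}{\hat e_t}\delta_t+\sum_tD_t\frac{w_t}{e_t}\omega_t(Y-\mu_t)\Big).
\]
The first sum has $L_2$ norm $\lesssim r_\mu$ because $\sum_tw_t\lesssim1$. In the other two, the summands have disjoint supports. The second has squared norm $\lesssim r_\mu^2$ because $e_tw_t^2/\hat e_t^2\lesssim w_t$. The third has squared norm $\lesssim Jr_e$ by A.1 and \eqref{rel}. Moreover, by \eqref{aipw},
\[
|E_W[f]|\le\sum_tE_W[(w_t/\hat e_t)|\Delta_t\delta_t|]\lesssim Jr_er_\mu .
\]
Lemma \ref{lem} and A.5 give $f\approx0$.

\subsection{Bounding the Remainder}\label{sub:rem}

We have $\|y_t\|^2\lesssim1/p_t$, since $e_t/\hat e_t^2\lesssim1/p_t$ and $\|\hat\mu_t\|\lesssim1$. By \eqref{aipw} and \eqref{rel}, $|E_W[y_t]|\le\|\delta_t\|\,\|\omega_t\|\lesssim r_\mu\sqrt{r_e/p_t}$. When $U_t=D_t$, we also have $E[u_t]=0$ and $\|u_t\|^2\lesssim p_t$. Lemma \ref{lem} yields
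\begin{equation}\label{pair}
E[N(u_t)^2]^{1/2}\lesssim\sqrt{p_t},\qquad E[N(y_t)^2]^{1/2}\lesssim\frac{1+r_\mu\sqrt{nr_e}}{\sqrt{p_t}} .
\end{equation}
The shares cancel in the product. By Cauchy--Schwarz,
\[
E[R_n]\lesssim\frac J{\sqrt n}+Jr_\mu\sqrt{r_e}
=\frac J{\sqrt n}+\Big(\frac J{\sqrt n}\cdot\sqrt nJr_\mu r_e\cdot r_\mu\Big)^{1/2}\to0 .
\]
This proves the theorem for the six components $j\notin\{2,3\}$.

\subsection{The Adjusted Components}

Assume A.7 and put $\rho=Jr_e$. Then $\|\hat\pi-\pi\|\le\rho=o(n^{-1/4})$.

\paragraph{Component 3.} Since $\sum_te_t(\mu_t-\nu)=0$,
\[
\hat\pi(\hat\nu-\nu)=\sum_t\Delta_t\delta_t+\zeta,\qquad \zeta=\sum_te_t\delta_t+\sum_t\Delta_t(\mu_t-\nu),
\]
and $\|\zeta\|\lesssim r_\mu+\rho$ by A.7(a). Insert this in \eqref{aipw} for $G(\hat\xi-\xi)$. The part containing $\sum_t\Delta_t\delta_t$ has expected absolute value $\lesssim\rho r_\mu=o(n^{-1/2})$, so it is $\approx0$ by \eqref{norm}. The rest is
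\[
G\big[(1-A/\hat\pi)\zeta/\hat\pi+A(Y-\nu)(1/\hat\pi-1/\pi)\big].
\]
Its $L_2$ norm is $\lesssim r_\mu+\rho=o(1)$, and its mean is $\lesssim\rho(r_\mu+\rho)=o(n^{-1/2})$ in absolute value. Lemma \ref{lem} gives $G(\hat\xi-\xi)\approx0$.

\paragraph{Component 2.} Apply the last result to the bounded outcome $\sum_tv_tD_t$, with $\hat\mu_t=\mu_t=v_t$. Then $\xi$ becomes $\sum_tv_t\chi_t$, which proves the first relation in \eqref{lin}. Only \eqref{rem} remains.

From $|\hat\chi_t|\lesssim D_t+\hat e_t$ we get $\|u_t\|\lesssim\sqrt{p_t}+r_e$. From $\hat\pi(\hat s_t-s_t)=\Delta_t-s_t(\hat\pi-\pi)$, \eqref{aipw} and A.7(a) we get $|E_W[u_t]|\lesssim\rho(r_e+p_t\rho)$. As $\sqrt n\rho^2\lesssim1$, Lemma \ref{lem} gives
\[
N(u_t)\lesssim\sqrt{p_t}\,(1+Z_t)+r_e\big(\sqrt n\rho+\max_{t'}Z_{t'}\big),\qquad E[Z_t^2]\lesssim1 .
\]
The first summand obeys the first bound in \eqref{pair}, so it contributes $o_p(1)$ to $R_n$ as before. For the second, $\max_tZ_t\le(\sum_tZ_t^2)^{1/2}=O_p(\sqrt J)$. Also $E_W[|y_t|]\lesssim1$ because $e_t\lesssim\hat e_t$, so \eqref{norm} gives $n^{-1/2}\sum_tN(y_t)=O_p(J)$. The contribution to $R_n$ is therefore $O_p(\sqrt n\rho^2+\sqrt J\rho)=o_p(1)$. This completes the proof. \qed

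\section{Proof of Proposition \ref{prop}}\label{app:ex}

All learners below are deterministic. Most of the work is to make sure that A.2 holds.

\subsection{A Nondegenerate Family of Designs}

\paragraph{Base design.} Let $X_0$ be uniform on $\{1,2,3\}$ and $G=\1(X_0\le2)$. Let $T_0\in\{0,1,2,3\}$ and $\ta=\{1,2,3\}$, with
\[
e_t(x)=\frac{1+x\1(t=x)}{10},\qquad t\in\ta .
\]
Let $Y(t)=t+\varepsilon$ with $\varepsilon$ an independent standard normal. The vectors $e(1),e(2),e(3)\in\mathbb R^3$ are linearly independent, $\pi(1)\ne\pi(2)$, and $E[A]=1/2$.

We show that its covariance matrix $\Sigma_0$ is nonsingular. On $\{T_0=t,X_0=x\}$ with $t\in\ta$, the coefficient of $\varepsilon$ in $\phi_j$ is the $t$-th entry of a vector $g_j(x)$, divided by $e_t(x)$. Up to positive constants,
\begin{gather*}
g_5=e(1)+e(2),\qquad g_8=e(1)+e(2)+e(3),\qquad g_1=g_6=Gg_5,\qquad g_4=Gg_8,\\
g_2=G\,(s(1)+s(2)),\qquad g_3=G\,s(x),\qquad g_7=G\,e(x).
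\end{gather*}
Suppose $c'\phi=0$ almost surely, so that the corresponding combination of the $g_j(x)$ vanishes for each $x$. Taking $x=3$ gives $c_5=c_8=0$. Subtracting the equations for $x=1$ and $x=2$ gives $c_3=c_7=0$, because $\pi(1)\ne\pi(2)$. The coefficient of $e(3)$ then gives $c_4=0$, and comparing those of $e(1)$ and $e(2)$ gives $c_2=0$. Finally, with $\bar\pi=E[A|G=1]$,
\[
\phi_6-\bar\pi\phi_1=\theta_1\bar G(A-\bar\pi).
\]
This is nonzero and does not involve $\varepsilon$, whereas $\phi_1$ does. Hence $c_1=c_6=0$.

\paragraph{Refinements.} Let $(V,L)$ be independent of the base variables, with $V\in\{1,\dots,M\}$. Write $q_k=P(V=k)>0$ and $q_k(L)=P(V=k|L)$, and require $q_k(L)\ge q_k/2$. Set $X=(X_0,L)$. Set $T=(T_0,V)$ if $T_0\ne0$ and $T=0$ otherwise. Outcomes are unchanged, and $J=3M$.

Version $(t,k)$ has propensity $e_t(X_0)q_k(L)$, weight $w_tq_k$ and mean $t$. By \eqref{if} and \eqref{single}, the influence functions are those of the base design, except that $\phi_j^{(2)}$ is multiplied by $q_V/q_V(L)$. This factor has mean one and is independent of the base variables. Conditional Jensen gives $\Sigma\succeq\Sigma_0$, with equality if $L$ is constant. So A.1--A.3 and $p_t\lesssim e_t$ hold in every refinement, and A.7(a) holds if $L$ is constant. The remaining conditions can be read off in each example.

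\subsection{The Examples}

\paragraph{Case (i).} Suppose $M\ge c\sqrt n$ with $c>0$. Take $L$ constant and use the true nuisances. Fix $\kappa\in(0,1)$, let $q_k=\kappa/(nM)$ for $k\ge2$, and give the remaining mass to $k=1$. With probability tending to $1-\exp(-\kappa/2)$, some treated unit $i$ has $V_i\ge2$. Given all treatments and covariates, $\hat\theta_8$ is Gaussian, and on this event the coefficient of $\varepsilon_i$ in $\sqrt n\hat\theta_8$ is
\[
\frac{\hat w_{T_i}}{\sqrt n\,e_{T_i}(X_i)}\ge\frac{M}{\kappa\sqrt n}\ge\frac c\kappa .
\]
With $\Phi$ the standard normal distribution function, it follows that
\[
\liminf_n P\big(\sqrt n|\hat\theta_8-\theta_8|\ge c/\kappa\big)\ge(1-\Phi(1))(1-\exp(-\kappa/2)).
\]
Under \eqref{clt}, Chebyshev's inequality would bound the limit by $(\Sigma_0)_{88}\kappa^2/c^2$. This is a contradiction for small $\kappa$.

\paragraph{Case (i) with balanced shares.} Suppose $J/\sqrt n\to\infty$. Take $L$ constant, $q_k=1/M$ and the true propensities, and index versions by $\tau$. Compare the learners $\hat\mu_\tau=\mu_\tau$ and $\hat\mu_\tau=\mu_\tau+he_\tau/p_\tau$, where $h=(\sqrt n/J)^{1/2}\to0$. Let $\hat p_\tau=E_n[D_\tau]$. By \eqref{aipw}, the two values of $\hat\theta_8$ differ by
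\[
\frac h{E_n[A]}\sum_\tau\hat p_\tau\frac{E_n[e_\tau]-\hat p_\tau}{p_\tau}
=-\frac h{E_n[A]}\Big(\frac Qn+O_p(n^{-1/2})\Big),\qquad Q=n\sum_\tau\frac{(\hat p_\tau-p_\tau)^2}{p_\tau}.
\]
Here we used that there are only three distinct functions $e_\tau/p_\tau$, each bounded with mean one. The statistic $Q$ has mean $J-1/2$. Written as a double sum over observations, its diagonal part has variance $O(J^2/n)$ and its off-diagonal part has variance $O(J)$. Thus $Q/J\to1$ in probability, and $\sqrt n$ times the difference diverges. At least one of the two learners violates \eqref{clt}.

\paragraph{Case (ii).} Use the base design with $\hat e_3=e_3+h$ and $\hat e_0=e_0-h$, where $h=n^{-1/8}/10$. Let all other nuisances be exact. Then $r_\mu=0$ and $r_e=h$, so A.5 holds. Since $\hat\nu-\nu=h(3-\nu)/\hat\pi$, \eqref{aipw} and Chebyshev's inequality give
\[
\hat\theta_3-\theta_3=h^2E[\bar G(3-\nu)/\hat\pi^2]+O_p(n^{-1/2}).
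\]
The expectation converges to a positive constant and $\sqrt nh^2\to\infty$. Hence $\sqrt n(\hat\theta_3-\theta_3)$ diverges.

\paragraph{Case (iii).} Let $M\to\infty$ with $M=o(\sqrt n)$. Take $L$ uniform on $\{1,\dots,M\}$ and $q_k(L)=(1/M+\1(L=k))/2$. Use the true propensities and $\hat\mu_{(t,k)}=t+M^{1/4}\1(L=k)$. Then $r_e=0$ and $r_\mu=M^{-1/4}$. However, $\hat\nu-\nu$ is the constant $M^{1/4}(1+1/M)/2$, which diverges. By \eqref{aipw},
\[
\sqrt n(\hat\theta_3-\theta_3)=(\hat\nu-\nu)\sqrt n\,E_n[\hat G(1-A/\pi)]+O_p(1).
\]
The scaled average has a nondegenerate normal limit, so the left side is not bounded in probability. \qed

\end{document}
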